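\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\varr}{\varrho}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofstart}{\noindent\textbf{Proof.} \ }
\newcommand{\proofend}{\hfill$\square$\medskip}

\numberwithin{equation}{section}
\theorembodyfont{\em}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\begin{document}

\title{Limit laws of inhomogeneous INAR(1) and multi-type branching models
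under first moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Galton--Watson processes with immigration and finitely many types in a
varying environment. Every generation is subcritical with finite means, so it
has a stationary law of its own. Suppose that these laws converge, together with
their means, to a law $\pi$ under which every type has a finite positive mean.
Suppose also an aperiodicity condition, which is automatic for one type and for
mean matrices tending to the identity. We prove that the process converges to
$\pi$ from every initial time and state if and only if finitely many explicit
series of first moments diverge. When $\pi$ charges the origin and the unit
vectors, we also bound the total variation distance. This extends the Poisson
and compound Poisson limit theorems for nearly critical INAR(1) processes to
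general offspring laws and several types, without higher moments and without
commutativity or summability conditions on the mean matrices.

\emph{Keywords:} INAR(1) model; multi-type Galton--Watson process; varying
environment; nearly critical model; compound Poisson limit

\emph{AMS 2020 Subject Classification:} Primary 60J80, Secondary 60J10; 60F05
\end{abstract}

\section{Introduction}

Fix a number $d\in\NN$ of types. We consider the $\ZZ_+^d$-valued process given
by $X_0=0$ and
\begin{equation}\label{model}
 X_n=\sum_{i=1}^d\sum_{j=1}^{X_{n-1}(i)}\xi_{n,j,i}+\vare_n,\qquad n\in\NN .
\end{equation}
The offspring vectors $\xi_{n,j,i}$ and the immigration vectors $\vare_n$ are
independent, and the law of $\xi_{n,j,i}$ does not depend on $j$. Vectors are
rows unless stated otherwise, $x(i)$ is the $i$th coordinate of $x$, and
$e_1,\dots,e_d$ are the unit vectors. We call \eqref{model} an inhomogeneous
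Galton--Watson process with immigration (GWI process). For $d=1$ and Bernoulli
offspring it is the inhomogeneous INAR(1) model.

Let $B_n$ be the matrix with rows $\EE\xi_{n,1,i}$, and let $m_n:=\EE\vare_n$,
so that $\EE X_n=(\EE X_{n-1})B_n+m_n$. Put $B_{[k,n]}:=B_{k+1}\cdots B_n$, with
$B_{[n,n]}:=I$. If $d=1$ we write $\varr_n$ and $\varr_{[k,n]}$ instead.
\emph{Throughout the paper these means are finite and each $B_n$ has spectral
radius less than one.} The case of interest is the nearly critical one, in which
the spectral radii tend to one.

Gy\"orfi, Isp\'any, Pap and Varga \cite{GIPV} treated the INAR(1) model with
$\varr_n\to1$ and $\sum(1-\varr_n)=\infty$. They obtained Poisson and compound
Poisson limits when the factorial moments of $\vare_n$, divided by $1-\varr_n$,
have suitable limits. Kevei \cite{K} and Kevei and Kubatovics \cite{KK,KK2}
admitted more general single-type offspring laws, under conditions on their
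second and higher factorial moments. The closest work on several types is by
Gy\"orfi, Isp\'any, Kevei and Pap \cite{GIKP}. Their general theorems assume,
among other things, that $B_n\to B$ and
\begin{equation}\label{B5}
 \sup_n\sum_{k=1}^n\big\|(B-B_k)B_{[k,n]}\big\|<\infty .
\end{equation}
They verify \eqref{B5} for special families, such as jointly orthogonally
diagonalizable matrices. Their compound Poisson theorem needs Bernoulli
offspring and assumes the convergence of sums involving all the products
$B_{[k,n]}$. Their theorem for other offspring laws needs Bernoulli immigration
and nearly Bernoulli offspring, and its limit is Poisson. They point out that
the computations become intractable for general multi-type laws.

We treat general laws by a different method. Let $\pi_n$ be the stationary law
of the homogeneous process that uses the laws of generation $n$ at every step.
We call it the \emph{frozen law}. Its mean is
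\[
 \lambda_n:=m_n(I-B_n)^{-1}.
\]
Our main result, Theorem~\ref{main}, assumes an aperiodicity condition and that
$\pi_n$ converges, with its mean, to a law $\pi$ with mean in $(0,\infty)^d$.
It states that the process converges to $\pi$ from every initial time and state
if and only if
\begin{equation}\label{flow}
 \sum_{n=1}^\infty\sum_{j\in K}\Big(m_n(j)+\sum_{i\notin K}B_n(i,j)\Big)=\infty
 \quad\text{for every non-empty } K\subset\{1,\dots,d\}.
\end{equation}
For one type this is the condition $\sum(1-\varr_n)=\infty$. No hypothesis
involves products over different generations. The types may evolve on different
time scales, and $\pi_n$ may approach $\pi$ arbitrarily slowly and irregularly.
Examples show that the hypotheses of aperiodicity, positive means and
convergence of the means cannot be omitted. We do not cover infinite means,
which occur in an example in \cite{GIPV}, or the periodic limit matrices allowed
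in some results of \cite{GIKP}.

Comparison with frozen laws is classical for Markov chains, but the standard
criterion asks for $\sum\|\pi_{n+1}-\pi_n\|<\infty$; see Isaacson and Madsen
\cite{IM}, and Saloff-Coste and Z\'u\~niga \cite{SZ} for related stability
questions. Two ideas used below come from the theory of consensus among finitely
many agents. Hendrickx and Tsitsiklis \cite{HT} control the total movement of a
balanced averaging process by monotone functionals of its ordered values, and
\eqref{flow} is an infinite flow condition in the spirit of Touri and Nedi\'c
\cite{TN}. Here the state space is infinite. The new step is to use the
branching property to absorb the error made at all states into the decrease of
such a functional produced at finitely many states.

Section~2 contains two lemmas on frozen laws. Section~3 gives an explicit
inequality for the INAR(1) model and derives from it the INAR(1) limit theorems
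of \cite{GIPV}. Section~4 contains the main theorem, a converse and
counterexamples. Section~5 identifies Poisson and compound Poisson limits. The
variation estimate behind the main theorem is proved in the Appendix.

\section{Preliminaries}

For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the
entries. Put $\one:=(1,\dots,1)$ and $z^x:=\prod_i z(i)^{x(i)}$. For a signed
measure $\sigma$ on $\ZZ_+^d$ let
\[
 \|\sigma\|:=\sum_x|\sigma\{x\}|,\qquad
 \|\sigma\|_*:=\sum_x(1+|x|)\,|\sigma\{x\}| .
\]
By Scheff\'e's lemma, laws with finite means converge in $\|\cdot\|_*$ if and
only if they converge weakly and their means converge to the finite mean of the
limit. Given a law $\pi$ with finite mean $\lambda$, we write
\[
 \delta_n:=\|\pi_n-\pi\|_* .
\]
For a finite measure $\mu$ on $\ZZ_+^d\setminus\{0\}$, the law $\CP(\mu)$ has
generating function $\exp\{\sum_x(z^x-1)\mu\{x\}\}$. The law $\Po(\lambda)$ has
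independent Poisson coordinates with means $\lambda(i)$.

Let $G_n(z):=(\EE z^{\xi_{n,1,i}})_{i=1}^d$ and $H_n(z):=\EE z^{\vare_n}$. Let
$P_n$ be the transition kernel from $X_{n-1}$ to $X_n$, and
$P_{k,n}:=P_{k+1}\cdots P_n$. Denote by $Z^i_{k,n}$ the vector of descendants in
generation $n$ of one individual of type $i$ in generation $k$. Thus
$Z^i_{k,k}=e_i$ and $\EE Z^i_{k,n}=e_iB_{[k,n]}$. Finally, let $\nu_{n,t}$ be the
law with generating function $H_n\circ G_n^{\circ t}$. It describes a batch
$\vare_n$ after $t$ reproduction steps of the frozen process.

\begin{Lem}\label{frozen}
The unique stationary law of $P_n$ is $\pi_n=\nu_{n,0}*\nu_{n,1}*\cdots$, and its
mean satisfies
\begin{equation}\label{balance}
 \lambda_n=\lambda_nB_n+m_n .
\end{equation}
If a law $\sigma$ has finite mean, then $\|\sigma P_n^t-\pi_n\|_*\to0$ as
$t\to\infty$. For every law $\pi$ and $0\leq l\leq n$,
\begin{equation}\label{telescope}
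 \pi P_{l,n}-\pi=\sum_{k=l+1}^n(\pi-\pi_k)(P_{k-1,n}-P_{k,n}).
\end{equation}
\end{Lem}

\proofstart
The means $m_nB_n^t$ of the laws $\nu_{n,t}$ have sum $\lambda_n$, so the
infinite convolution exists. For any law $\sigma$, the law $\sigma P_n^t$ is the
convolution of $\nu_{n,0},\dots,\nu_{n,t-1}$ with the law of the descendants of
the initial population. These descendants tend to $0$ in probability, and in
mean if $\sigma$ has finite mean. This gives the first two assertions. Since
$\pi_kP_{k-1,n}=\pi_kP_{k,n}$, the sum in \eqref{telescope} telescopes.
\proofend

Let $F_n$ be the generating function of $\pi_n$, and define
\[
 \mu_n\{x\}:=\sum_{t=0}^\infty\nu_{n,t}\{x\},\qquad x\neq0 .
\]
This measure depends on generation $n$ only, and $\sum_x x\mu_n\{x\}=\lambda_n$.
The next lemma is the usual passage to accompanying laws, also used in
\cite{GIPV}.

\begin{Lem}\label{accomp}
For $z\in[0,1]^d$ and $p_t:=1-H_n(G_n^{\circ t}(z))$ we have
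\begin{equation}\label{acc}
 \Big|F_n(z)-\exp\Big\{-\sum_{t=0}^\infty p_t\Big\}\Big|\leq|m_n|\,|\lambda_n| .
\end{equation}
If $m_n\to0$, then $\pi_n$ converges in $\|\cdot\|_*$ if and only if there is a
measure $\mu$ with finite first moment such that
\begin{equation}\label{mucond}
 \mu_n\{x\}\to\mu\{x\}\quad\text{for all } x\neq0,\qquad
 \lambda_n\to\sum_x x\mu\{x\}.
\end{equation}
The limit is then $\CP(\mu)$.
\end{Lem}

\proofstart
We have $F_n(z)=\prod_t(1-p_t)$, $0\leq p_t\leq|m_n|$ and
$\sum_tp_t\leq|\lambda_n|$. The left side of \eqref{acc} is at most
$\sum_tp_t^2$, which proves the inequality. The exponential in \eqref{acc} is the
generating function of $\CP(\mu_n)$. Under \eqref{mucond}, Scheff\'e's lemma gives
$\|\mu_n-\mu\|_*\to0$, so $\pi_n\to\CP(\mu)$ weakly and with means. Conversely,
let $\|\pi_n-\pi\|_*\to0$. The measures $\mu_n$ have bounded first moments, hence
are relatively compact for $\|\cdot\|$. By \eqref{acc}, each limit point $\mu$
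satisfies $\CP(\mu)=\pi$. This determines $\mu$ and yields \eqref{mucond}.
\proofend

\section{Limit distribution: the case of the INAR(1) model}

For one type and Bernoulli offspring, \eqref{telescope} can be estimated
directly.

\begin{Thm}\label{inar}
Let $(X_n)_{n\in\ZZ_+}$ be an inhomogeneous INAR(1) process, and let $\pi$ be any
law on $\ZZ_+$ with finite mean $\lambda$. Then, for all $n\in\NN$,
\[
 \frac12\|\cL(X_n)-\pi\|\leq\lambda\varr_{[0,n]}
 +\sum_{k=1}^n(1-\varr_k)\varr_{[k,n]}\max\{1,\lambda_k\}\,\delta_k .
\]
In particular, $X_n\distr\pi$ if $\sum(1-\varr_n)=\infty$ and $\delta_n\to0$.
\end{Thm}

\proofstart
An individual of generation $k$ is present in generation $n$ with probability
$\varr_{[k,n]}$. Hence
$\frac12\|P_{k,n}(x,\cdot)-P_{k,n}(y,\cdot)\|\leq|x-y|\varr_{[k,n]}$, and in
particular $\frac12\|\cL(X_n)-\pi P_{0,n}\|\leq\lambda\varr_{[0,n]}$. Also
$\sum_yP_k(x,y)|y-x|\leq(1-\varr_k)x+m_k$, so
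\[
 \frac12\|P_{k-1,n}(x,\cdot)-P_{k,n}(x,\cdot)\|
 \leq(1-\varr_k)\varr_{[k,n]}(x+\lambda_k).
\]
Now \eqref{telescope} with $l=0$ gives the inequality. The weights
$(1-\varr_k)\varr_{[k,n]}$ have sum at most $1$. If $\sum(1-\varr_n)=\infty$, then
$\varr_{[k,n]}\to0$ for each $k$, and the last assertion follows.
\proofend

\begin{Rem}\label{old}
Suppose $\varr_n\to1$. The number $\mu_n\{j\}$ is the expected number of
generations in which a repeatedly thinned batch has exactly $j$ members. Give
the members independent exponential lifetimes of rate $-\log\varr_n$. A batch of
initial size at least $j$ spends an exponential time of rate $-j\log\varr_n$ at
size $j$, so it has this size at some integer time with probability at least
$\varr_n^j$. If so, it has this size for $1/(1-\varr_n^j)$ generations on average.
Therefore
\[
 \varr_n^j\,\PP(\vare_n\geq j)\leq(1-\varr_n^j)\mu_n\{j\}\leq\PP(\vare_n\geq j).
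\]
By Lemma~\ref{accomp}, $\delta_n\to0$ holds with $\pi=\CP(\mu)$ whenever
\begin{equation}\label{tails}
 \frac{\PP(\vare_n\geq j)}{j(1-\varr_n)}\to\mu\{j\}\quad(j\in\NN),\qquad
 \frac{m_n}{1-\varr_n}\to\sum_{j=1}^\infty j\mu\{j\}<\infty .
\end{equation}
The hypotheses of Theorems 1, 2, 4 and 5 of \cite{GIPV} imply \eqref{tails}.
This is clear if $m_n=o(1-\varr_n)$. Otherwise, let $m_n^{(j)}$ denote the
factorial moments of $\vare_n$. The first relation follows from the Bonferroni
inequalities, which place $\PP(\vare_n\geq j)$ between consecutive partial sums
of
\[
 \sum_{i\geq0}\frac{(-1)^i\,m_n^{(j+i)}}{(j-1)!\,i!\,(j+i)} .
\]
The second then follows from $m_n=\sum_{j\geq1}\PP(\vare_n\geq j)$, because
$\sum_{j>J}\PP(\vare_n\geq j)\leq m_n^{(2)}/(2J)$ and $m_n^{(2)}=O(1-\varr_n)$.
\end{Rem}

\section{Limit distribution: the case of several types and general offspring}

We call the process \eqref{model} \emph{aperiodic} if at least one of the
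following holds:
\begin{enumerate}
\item[(A1)] $\liminf_{n\to\infty}\PP(\xi_{n,1,i}\in\{0,e_i\})>0$ for every $i$;
\item[(A2)] $B_n\to B$, where the powers $B^t$ converge as $t\to\infty$.
\end{enumerate}
If $d=1$, then (A1) always holds, since $\PP(\xi_{n,1,1}\geq2)\leq\varr_n/2$.
Condition (A2) covers $B=I$ and every primitive $B$ of spectral radius one.

\begin{Thm}\label{main}
Let $(X_n)_{n\in\ZZ_+}$ be an inhomogeneous GWI process with $d$ types. Assume
that
\begin{enumerate}
\item[\textup{(i)}] the process is aperiodic;
\item[\textup{(ii)}] $\delta_n=\|\pi_n-\pi\|_*\to0$ for a law $\pi$ with mean
 $\lambda\in(0,\infty)^d$.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] condition \eqref{flow} holds;
\item[\textup{(b)}] $B_{[k,n]}\to0$ as $n\to\infty$ for every $k\in\ZZ_+$;
\item[\textup{(c)}] $\|P_{k,n}(x,\cdot)-\pi\|_*\to0$ as $n\to\infty$ for all
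 $k\in\ZZ_+$ and $x\in\ZZ_+^d$.
\end{enumerate}
In particular, \eqref{flow} implies $X_n\distr\pi$ and $\EE X_n\to\lambda$.

If, in addition to \textup{(i)} and \textup{(ii)}, $\pi$ charges each of
$0,e_1,\dots,e_d$, then there are constants $C$ and $k_0$, depending on the
process, such that
\begin{equation}\label{rate}
 \|\cL(X_n)-\pi\|\leq C\Big(|B_{[l,n]}|+\max_{l<k\leq n}\delta_k\Big),
 \qquad k_0\leq l<n .
\end{equation}
\end{Thm}

We will evaluate generating functions both at numbers and at measures, and the
following notation serves for both. In the \emph{scalar case}, $z\in[0,1]^d$ and
$\|\cdot\|$ is the absolute value. In the \emph{measure case} we work in the
convolution algebra $\ell^1(\ZZ_+^d)$, whose unit $1$ is the point mass at $0$,
and $z(i)$ is the point mass at $e_i$. Put $\theta:=\sum_i\|1-z(i)\|$.

Fix $n$. Starting from $z_n:=z$ and $c_n:=1$, define backwards
\begin{equation}\label{back}
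 z_{k-1}:=G_k(z_k),\qquad c_{k-1}:=c_kH_k(z_k),\qquad f_k(x):=c_kz_k^x .
\end{equation}
By the branching property, $f_k(x)=\sum_yP_{k,n}(x,y)z^y$. In the measure case
this is the law $P_{k,n}(x,\cdot)$ itself. For $1\leq i\leq d$ set
\begin{equation}\label{vs}
\begin{aligned}
 v_{k,0}&:=\|c_k-c_{k-1}\|, &
 v_{k,i}&:=\|c_{k-1}(z_k(i)-z_{k-1}(i))\|,\\
 s_{k,0}&:=\EE\|c_kz_k^{\vare_k}-c_{k-1}\|,\quad &
 s_{k,i}&:=\EE\|c_{k-1}(z_k^{\xi_{k,1,i}}-z_{k-1}(i))\|,
\end{aligned}
\end{equation}
and let $v_k:=\sum_{i=0}^dv_{k,i}$, $s_k:=\sum_{i=0}^ds_{k,i}$. The elements $c_k$
and $z_k(i)$ have norm at most one. Changing one factor at a time therefore gives
\begin{equation}\label{lip}
 \|f_k(x)-f_{k-1}(x)\|\leq(1+|x|)v_k .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{main}.} \
Lemma~\ref{variation} in the Appendix provides $C$, $k_0$ and $\eta\in(0,1/2]$
such that
\begin{equation}\label{BV}
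 \sum_{k=k_0+1}^n(v_k+s_k)\leq C\theta,\qquad n\geq k_0 .
\end{equation}
This holds in the scalar case if $\theta\leq\eta$, and then $c_k,z_k(i)\geq1/2$
for $k_0\leq k\leq n$. It holds in the measure case if $\pi$ charges
$0,e_1,\dots,e_d$. Below, $C$ may change from line to line. In either case,
\eqref{telescope}, \eqref{lip} and \eqref{BV} yield
\begin{equation}\label{stab}
 \Big\|\sum_y(\pi P_{l,n}-\pi)\{y\}z^y\Big\|\leq\sum_{k=l+1}^n\delta_kv_k
 \leq C\theta\max_{l<k\leq n}\delta_k,\qquad k_0\leq l<n .
\end{equation}
Take $z=\one-\theta e_i$ in the scalar case, divide by $\theta$ and let
$\theta\downarrow0$. Writing $M_{l,n}$ for the mean of $P_{l,n}(0,\cdot)$, we get
\begin{equation}\label{means}
 |\lambda B_{[l,n]}+M_{l,n}-\lambda|\leq C\sup_{k>l}\delta_k,
 \qquad k_0\leq l\leq n .
\end{equation}
All coordinates of $\lambda$ are positive, and the first $k_0$ generations have
finite means. Hence
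\begin{equation}\label{bounded}
 \sup_{0\leq l\leq n}\big(|B_{[l,n]}|+|M_{l,n}|\big)<\infty .
\end{equation}
We pass through the extinction property
\begin{equation}\label{ext}
 \lim_{n\to\infty}\PP(Z^i_{k,n}\neq0)=0\qquad\text{for all $k$ and $i$},
\end{equation}
which follows from (b) by Markov's inequality.

\smallskip
\emph{Step 1: \textup{(a)} implies \eqref{ext}.}
Take $z=(1-\eta/d)\one$. By a diagonal argument, along some sequence of terminal
times $n$ each $z_k$, $k\geq k_0$, converges to a vector $\zeta_k\in[1/2,1]^d$.
Then $\zeta_{k-1}=G_k(\zeta_k)$. By \eqref{BV} and Fatou's lemma, the numbers
\[
 t_k:=|\zeta_k-\zeta_{k-1}|+\sum_{i=1}^d\EE|\zeta_k^{\xi_{k,1,i}}-\zeta_{k-1}(i)|,
 \qquad k>k_0,
\]
are summable. So the column vectors $w_k$ with entries $-\log\zeta_k(i)$
converge to some $w\geq0$. Put $U_{k,i}:=\xi_{k,1,i}w_k-w_{k-1}(i)$. If
$U_{k,i}<0$, then $\zeta_k^{\xi_{k,1,i}}>\zeta_{k-1}(i)\geq1/2$. The logarithm is
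$2$-Lipschitz on $[1/2,1]$, whence $\EE U_{k,i}^-\leq2t_k$. By \eqref{balance},
\[
 m_kw_k+\sum_i\lambda_k(i)\EE U_{k,i}=\lambda_k(w_k-w_{k-1}),
\]
and consequently
\begin{equation}\label{inflow}
 m_kw_k+\sum_i\lambda_k(i)\EE U_{k,i}^+\leq Ct_k .
\end{equation}
Suppose that $K:=\{j:w(j)>0\}$ is non-empty, and let
$\gamma:=\min_{j\in K}w(j)$. For large $k$ we have $w_k(j)\geq\gamma/2$ for
$j\in K$ and $w_{k-1}(i)\leq\gamma/4$ for $i\notin K$. As $\xi_{k,1,i}$ is
integer-valued,
\[
 U_{k,i}^+\geq\frac\gamma4\sum_{j\in K}\xi_{k,1,i}(j),\qquad i\notin K .
\]
Then \eqref{inflow} makes the series in \eqref{flow} converge, contrary to (a).
Thus $w=0$, that is, $\zeta_l\to\one$.

The inequality $1-y^x\leq\sum_ix(i)(1-y(i))$ for $y\in[0,1]^d$ gives
$(\one-\zeta_k)^\top\leq B_{[k,l]}(\one-\zeta_l)^\top$ for $l\geq k$. By
\eqref{bounded}, $\zeta_k=\one$ for all $k\geq k_0$. Now
$1-z_k(i)\geq(\eta/d)\PP(Z^i_{k,n}\neq0)$, and this probability is
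non-increasing in $n$. We obtain \eqref{ext} for $k\geq k_0$. It extends to
$k<k_0$ because $Z^i_{k,k_0}$ is finite.

\smallskip
\emph{Step 2: \eqref{ext} implies \textup{(b)} and \textup{(c)}.}
By \eqref{ext}, $\|\sigma P_{l,n}-P_{l,n}(0,\cdot)\|\to0$ for every $l$ and every
law $\sigma$. Fix $k$ and $x$. For $l\geq\max\{k,k_0\}$ it follows that
$\|P_{k,n}(x,\cdot)-\pi P_{l,n}\|\to0$. Apply \eqref{stab} in the scalar case,
and let first $n$ and then $l$ tend to infinity. The generating functions of
$P_{k,n}(x,\cdot)$ converge to that of $\pi$ on
$\{z\in[0,1]^d:|\one-z|\leq\eta\}$. By analyticity, the values on this set
determine a law. The laws $P_{k,n}(x,\cdot)$ are tight by \eqref{bounded}, so they
converge weakly to $\pi$.

Fatou's lemma now gives $\liminf_nM_{l,n}\geq\lambda$ coordinatewise. By
\eqref{means}, $\limsup_n|B_{[l,n]}|\leq C\sup_{j>l}\delta_j$. In
$B_{[k,n]}=B_{[k,l]}B_{[l,n]}$ the first factor is bounded, and letting
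$l\to\infty$ proves (b). The means of $P_{k,n}(x,\cdot)$ and $\pi P_{l,n}$ differ
by $(xB_{[k,l]}+M_{k,l}-\lambda)B_{[l,n]}$, which tends to $0$ as $n\to\infty$.
Using \eqref{means} again and letting $l\to\infty$, we see that the mean of
$P_{k,n}(x,\cdot)$ tends to $\lambda$. This proves (c).

\smallskip
\emph{Step 3: \textup{(c)} implies \textup{(a)}.}
Suppose the series in \eqref{flow} converges for some $K$, and start the process
from $0$ at time $k$. The first individuals with type in $K$ are immigrants or
children of parents with type outside $K$. By \eqref{bounded}, the probability
that any ever appear is at most $C$ times the tail of the series after $k$. For
large $k$ this is less than the positive number
$\pi\{x:\sum_{j\in K}x(j)>0\}$, so (c) fails.

\smallskip
\emph{Step 4: the bound \eqref{rate}.}
In the measure case $\theta=2d$, and \eqref{stab} reads
$\|\pi P_{l,n}-\pi\|\leq C\max_{l<k\leq n}\delta_k$. Comparing both $\cL(X_n)$ and
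$\pi P_{l,n}$ with $P_{l,n}(0,\cdot)$, we have
\[
 \|\cL(X_n)-\pi P_{l,n}\|\leq2\big|(M_{0,l}+\lambda)B_{[l,n]}\big|
 \leq C|B_{[l,n]}| .
\]
The two estimates give \eqref{rate}.
\proofend

Given positive integers $(N_n)_{n\in\NN}$, form a new zero start process by using
the laws of generation $1$ for $N_1$ steps, those of generation $2$ for the next
$N_2$ steps, and so on. Call it a \emph{repetition} of the original process.
Limit conditions on the parameters of a single generation do not distinguish a
process from its repetitions. The next result shows that, among conditions of
this kind, (ii) is the weakest that guarantees convergence to $\pi$ with means.

\begin{Thm}\label{converse}
Let an inhomogeneous GWI process be aperiodic and satisfy \eqref{flow}, and let
$\pi$ have mean in $(0,\infty)^d$. Then $\|\pi_n-\pi\|_*\to0$ if and only if the
laws of every repetition converge to $\pi$ in $\|\cdot\|_*$.
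\end{Thm}

\proofstart
Aperiodicity, \eqref{flow} and (ii) pass to repetitions, so Theorem~\ref{main}
gives one direction. For the other, use Lemma~\ref{frozen} to choose
$N_1,N_2,\dots$ successively so that the law at time $N_1+\dots+N_n$ is within
$1/n$ of $\pi_n$ in $\|\cdot\|_*$.
\proofend

\begin{Rem}
The hypotheses of \cite[Theorems 1--5]{K} and \cite[Theorems 2 and 3]{KK} pass to
repetitions. By the argument just given, they force $\pi_n$ to converge weakly
to the stated limit. If $\lim m_n/(1-\varr_n)>0$, they also bound the variance
$(\lambda_n\Var\xi_{n,1,1}+\Var\vare_n)/(1-\varr_n^2)$ of $\pi_n$. In this case
they therefore imply (i), (ii) and (a) of Theorem~\ref{main}.
\end{Rem}

In the next three examples $d=2$, condition \eqref{flow} holds, and every
individual has at most one child, so that $B_n$ determines the offspring laws.
If all immigration laws are $\Po(m_n)$, then $\cL(X_n)=\Po(\EE X_n)$ and
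$\pi_n=\Po(\lambda_n)$.

\begin{Ex}
\emph{Aperiodicity cannot be omitted} (compare \cite[Example 3]{GIKP}). Let
$B_n=(1-\frac1n)\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let
the immigration be Poisson, with mean $2e_1/n$ for odd $n$ and $2e_2/n$ for even
$n$. Then $\lambda_n\to\one$, so (ii) holds with $\pi=\Po(\one)$. However,
$\cL(X_n)$ alternates between $\Po(2e_1)$ and $\Po(2e_2)$.
\end{Ex}

\begin{Ex}
\emph{Positivity of $\lambda$ cannot be omitted.} Let $h_n=1/(4n)$,
$a_n=1/(4\sqrt n)$, $\cL(\vare_n)=\Po(h_ne_1)$, and
\[
 B_n=\begin{pmatrix}1-h_n-a_n&a_n\\ 1/2&1/2\end{pmatrix}\ \text{($n$ odd)},\qquad
 B_n=\begin{pmatrix}1-h_n&0\\ 0&1/2\end{pmatrix}\ \text{($n$ even)}.
\]
Then (A1) holds. The mean $\lambda_n$ equals $(1,2a_n)$ or $(1,0)$, so
$\|\pi_n-\Po(e_1)\|_*\to0$. For odd $n$, every individual is lost during steps $n$
and $n+1$ with probability at least $a_n/2$. Thus
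$\EE|X_{n+1}|\leq(1-a_n/2)\EE|X_{n-1}|+2h_n$. Since $h_n/a_n\to0$ and
$\sum a_{2n+1}=\infty$, we get $X_n\to0$ in probability.
\end{Ex}

\begin{Ex}
\emph{Weak convergence of $\pi_n$ with bounded means does not suffice.} Let
$h_n=1/(2n)$, and take Poisson immigration with
\begin{align*}
 B_n&=\begin{pmatrix}1-h_n&0\\ h_n&1/2\end{pmatrix}, & m_n&=(0,1/2)
 &&\text{($n$ odd)},\\
 B_n&=\begin{pmatrix}1-h_n&0\\ 0&1/2\end{pmatrix}, & m_n&=(h_n,1/2)
 &&\text{($n$ even)}.
\end{align*}
Condition (A1) holds and all frozen laws equal $\Po(\one)$, so this process
converges to $\Po(\one)$. Now, independently at each even $n$, add a batch of $n$
immigrants of type $2$ with probability $1/n$. In the frozen law the batches
contribute a term of mean $2e_2$, which is non-zero with probability at most
$n^{-1}\sum_{t\geq0}\min\{1,n2^{-t}\}\to0$. So the new frozen laws have bounded
means and still converge weakly to $\Po(\one)$.

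Let $W_n$ count the individuals of type $1$ at time $n$ that stem from the
batches. For $n\geq2$ we have $\EE W_n\geq(1-h_n)\EE W_{n-1}$, with an extra
summand $h_n$ when $n$ is odd. Hence $\liminf\EE W_n>0$. A member of the batch
arriving at time $k$ is present with type $1$ at time $n$ with a probability
$p\leq2h_k=1/k$. This batch contributes to $W_n$ a variable with mean $p$ and
second moment at most $p+kp^2\leq2p$. Therefore $\Var W_n\leq2\EE W_n$ and
$\PP(W_n>0)\geq\EE W_n/(2+\EE W_n)$. It follows that
$\limsup\PP(X_n(1)=0)<\ee^{-1}$, so $X_n$ does not converge in law to
$\Po(\one)$.
\end{Ex}

\section{Poisson and compound Poisson limit distributions}

Hypothesis (ii) of Theorem~\ref{main} concerns homogeneous processes only. We
now verify it in concrete situations, beginning with the multi-type form of
\cite[Theorem 2]{GIPV}. Let $m_n^{(2)}:=\EE[(|\vare_n|-1)\vare_n]$, and let
$B_n^{(2)}$ be the matrix with rows $\EE[(|\xi_{n,1,i}|-1)\xi_{n,1,i}]$. They
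vanish for Bernoulli immigration and Bernoulli offspring, respectively.

\begin{Thm}\label{poisson}
Let $(X_n)_{n\in\ZZ_+}$ be an inhomogeneous GWI process. Assume that
\begin{enumerate}
\item[\textup{(i)}] the process is aperiodic, $m_n\to0$, and \textup{(a)} or
 \textup{(b)} of Theorem~\ref{main} holds;
\item[\textup{(ii)}] $m_n(I-B_n)^{-1}\to\lambda\in(0,\infty)^d$ and
 $(m_n^{(2)}+\lambda B_n^{(2)})(I-B_n)^{-1}\to0$.
\end{enumerate}
Then $\|\cL(X_n)-\Po(\lambda)\|_*\to0$.
\end{Thm}

\proofstart
For $x\in\ZZ_+^d$ and a column vector $w\in[0,1]^d$, the Bonferroni inequalities
give
\[
 0\leq xw-\big(1-(\one-w^\top)^x\big)\leq(|x|-1)\,xw .
\]
Fix $z\in[0,1]^d$, put $w_t:=(\one-G_n^{\circ t}(z))^\top$, and let $p_t$ be as in
Lemma~\ref{accomp}. Taking expectations, we find
\[
 0\leq B_nw_t-w_{t+1}\leq B_n^{(2)}w_t,\qquad
 0\leq m_nw_t-p_t\leq m_n^{(2)}w_t .
\]
In particular, $\sum_tw_t\leq(I-B_n)^{-1}\one^\top$. By \eqref{balance},
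\[
 \lambda_nw_0=\sum_t\lambda_n(w_t-w_{t+1})
 =\sum_t\big(m_nw_t+\lambda_n(B_nw_t-w_{t+1})\big).
\]
Since $\lambda_n\leq2\lambda$ for large $n$, it follows that
\[
 0\leq\lambda_nw_0-\sum_tp_t
 \leq\big|(m_n^{(2)}+\lambda_nB_n^{(2)})(I-B_n)^{-1}\big|\to0 .
\]
By \eqref{acc}, $\pi_n\to\Po(\lambda)$ weakly. The means converge by assumption,
and Theorem~\ref{main} applies.
\proofend

If $B_n\to I$, then aperiodicity holds, and $m_n\to0$ follows from (ii). By
Theorem~\ref{main}(c), finitely many initial generations play no role. Thus, for
$B=I$ and $\lambda\in(0,\infty)^d$, Theorem~\ref{poisson} contains Theorems 1 and
3 of \cite{GIKP} and removes their assumption \eqref{B5}.

The next theorem needs no second moments. By Lemma~\ref{accomp}, it covers every
limit that Theorem~\ref{main} produces when $m_n\to0$.

\begin{Thm}\label{cp}
Let $(X_n)_{n\in\ZZ_+}$ be an inhomogeneous GWI process. Assume that
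\begin{enumerate}
\item[\textup{(i)}] the process is aperiodic, $m_n\to0$, and \eqref{flow} holds;
\item[\textup{(ii)}] \eqref{mucond} holds with $\sum_x x\mu\{x\}\in(0,\infty)^d$.
\end{enumerate}
Then $\|\cL(X_n)-\CP(\mu)\|_*\to0$.
\end{Thm}

\proofstart
Combine Lemma~\ref{accomp} with Theorem~\ref{main}.
\proofend

When all transitions occur on one time scale, the limit has an explicit form.
Let $\alpha_i$ be a measure on $\ZZ_+^d\setminus\{e_i\}$, $1\leq i\leq d$, and
$\beta$ a measure on $\ZZ_+^d\setminus\{0\}$, all finite and with finite first
moments. Consider the continuous time branching process in which an individual
of type $i$ is replaced by the population $x$ at rate $\alpha_i\{x\}$. Let $g_t$
be its vector of generating functions at time $t$. Its mean matrix is
$\ee^{tQ}$, where $Q$ has rows $\sum_x(x-e_i)\alpha_i\{x\}$. Put
\[
 b:=\sum_x x\beta\{x\},\qquad\varphi(z):=\sum_x(1-z^x)\beta\{x\}.
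\]

\begin{Thm}\label{onescale}
Let $(X_n)_{n\in\ZZ_+}$ be an inhomogeneous GWI process. Assume that
\begin{enumerate}
\item[\textup{(i)}] $h_n>0$, $h_n\to0$ and $\sum h_n=\infty$;
\item[\textup{(ii)}] in the norm $\|\cdot\|_*$, the measure
 $h_n^{-1}\cL(\xi_{n,1,i})$ restricted to $x\neq e_i$ tends to $\alpha_i$ for each
 $i$, and $h_n^{-1}\cL(\vare_n)$ restricted to $x\neq0$ tends to $\beta$;
\item[\textup{(iii)}] the eigenvalues of $Q$ have negative real parts, and
 $\lambda:=-bQ^{-1}\in(0,\infty)^d$.
\end{enumerate}
Then $\cL(X_n)$ converges in $\|\cdot\|_*$ to the compound Poisson law with
generating function
\begin{equation}\label{explicit}
 z\mapsto\exp\Big\{-\int_0^\infty\varphi(g_t(z))\,\dd t\Big\}.
\end{equation}
\end{Thm}

\proofstart
We have $B_n=I+h_n(Q+o(1))$ and $m_n=h_n(b+o(1))$. So (A2) holds,
$\lambda_n\to\lambda$, and $(\pi_n)$ is tight. Let $F$ be the generating function
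of a weak limit point. Along the corresponding subsequence, $F_n$ and its
derivatives converge locally uniformly on $(0,1)^d$. Dividing
$F_n(G_n(z))H_n(z)-F_n(z)=0$ by $h_n$, we obtain there
\[
 \sum_iu_i(z)\,\partial_iF(z)=\varphi(z)F(z),\qquad
 u_i(z):=\sum_x(z^x-z(i))\alpha_i\{x\}.
\]
For $z\in(0,1)^d$ the path $g_t(z)$ stays in $(0,1)^d$, solves the backward
equation $\partial_tg_t=u(g_t)$, and tends to $\one$ since $\ee^{tQ}\to0$.
Integrating $\partial_t\log F(g_t)=\varphi(g_t)$ shows that $F$ equals
\eqref{explicit}. This law is compound Poisson: its intensity is the expected
occupation measure, off $0$, of the continuous time process started from $\beta$.
Its mean is $\int_0^\infty b\ee^{tQ}\,\dd t=\lambda$. Hence (ii) of
Theorem~\ref{main} holds.

If the series in \eqref{flow} converged for some $K$, then $b(j)=Q(i,j)=0$ for
all $j\in K$ and $i\notin K$. The matrix $Q$ would be block triangular, and
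$\lambda Q+b=0$ would make its $K\times K$ block singular, contrary to (iii).
Theorem~\ref{main} completes the proof.
\proofend

\begin{Ex}
Theorem~\ref{main} also applies when the time scales differ. Let
$a_n,h_n\in(0,1)$ satisfy $a_n\to0$, $h_n/a_n\to0$ and $\sum h_n=\infty$. In step
$n$, an individual of type $1$ survives with probability $1-h_n$ and,
independently, has a child of type $2$ with probability $a_n$. An individual of
type $2$ survives with probability $1-a_n$. Let $\cL(\vare_n)=\Po(h_ne_1)$. Then
$B_n\to I$, $\lambda_n=\one$, and \eqref{flow} holds.

Observe the stationary frozen process for $T_n$ steps, where $a_nT_n\to\infty$
and $h_nT_n\to0$. With probability tending to one, the population of type $1$,
whose size has law $\Po(1)$, does not change, and all initial individuals of type
$2$ die. The surviving children of type $2$ of each individual of type $1$ are
asymptotically $\Po(1)$, independently for different parents. Thus $\pi_n$
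converges weakly to the law of $(U,V)$, where $\cL(U)=\Po(1)$ and
$\cL(V\mid U)=\Po(U)$. This law has mean $\one$, so $X_n\distr(U,V)$.
\end{Ex}

\textbf{Open Problem.} Does \eqref{rate} hold under (i) and (ii) of
Theorem~\ref{main} alone? In the last example $\pi\{e_2\}=0$, and our proof gives
convergence but not this bound.

\section{Appendix}

Aperiodicity enters the proof of Theorem~\ref{main} only through the following
property.

\begin{Lem}\label{overlap}
Assume \textup{(i)} and \textup{(ii)} of Theorem~\ref{main}. There are
$r\in\ZZ_+$ and $a>0$ such that, for all large $k$ and each $i$,
\begin{equation}\label{alt}
 \PP(Z^i_{k-1,k+r}=0)\geq a\quad\text{or}\quad
 \sum_x\min\big\{\PP(Z^i_{k-1,k+r}=x),\PP(Z^i_{k,k+r}=x)\big\}\geq a .
\end{equation}
\end{Lem}

\proofstart
Under (A1) take $r=0$. Assume (A2). By \eqref{balance}, $m_n\to m\geq0$ and
$\lambda=\lambda B+m$. Call a communication class $K$ of $B$ critical if the
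diagonal block $B_K$ has spectral radius one. Multiply the $K$-coordinates of
$\lambda=\lambda B+m$ by the positive right Perron vector of $B_K$. This gives
\begin{equation}\label{noinflow}
 m(j)=0,\qquad B(i,j)=0\qquad(j\in K,\ i\notin K).
\end{equation}
The powers of $B_K$ converge, so $B_K$ is primitive. Let $S$ be the set of types
outside the critical classes. By \eqref{noinflow}, $e_jB^t\to0$ for $j\in S$. Put
$L:=\sup_{i,t}|e_iB^t|\in[1,\infty)$. Choose $q$ such that $2L|e_jB^t|\leq1/8$ for
$j\in S$ and $t\geq q$, and such that $|B_K^{q+1}-B_K^q|\leq1/8$ for all critical
$K$. We claim that $r=2q$ and $a=1/2$ will do.

Otherwise \eqref{alt} fails for some $i$ along a sequence $k\to\infty$. The means
are bounded, so we may assume that the offspring and immigration laws of each of
the generations $k,\dots,k+r$ converge weakly. Each limiting kernel preserves
$\pi$. Its means satisfy $B'\leq B$ and $m'\leq m$ by Fatou's lemma, and
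$\lambda=\lambda B'+m'$. Hence $B'=B$ and $m'=m$.

Fix one of these kernels and a critical class $K$. By \eqref{noinflow}, the
$K$-coordinates form a Galton--Watson process without immigration. The
$K$-marginal of $\pi$ is stationary for it and is not concentrated at $0$. A
Galton--Watson process with a primitive mean matrix of spectral radius one dies
out almost surely, unless every individual has exactly one child almost surely
\cite[Section V.3]{AN}. Therefore, under each limiting kernel, an individual with
type in $K$ has exactly one child with type in $K$, chosen according to $B_K$. Its
other children have types in $S$.

Label the limiting generations $0,\dots,r$, and start two lines of descent from
type $i$, at times $-1$ and $0$. If $i\in S$, the first is extinct at time $r$ with
probability at least $3/4$. If $i$ lies in a critical class $K$, each line has
exactly one member with type in $K$ at time $q$. Couple the lines so that these
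two members have the same type with probability at least $7/8$, and on that event
give them the same descendants. All other members at time $q$ have types in $S$,
and their expected number is at most $2L$. They leave descendants at time $2q$
with probability at most $1/8$. So the lines agree at time $r$ with probability at
least $3/4$. Both quantities in \eqref{alt} are continuous under weak convergence
of the offspring laws, and we have a contradiction.
\proofend

The last lemma takes the place of the Toeplitz lemma of \cite{GIPV} and of
assumption \eqref{B5}. We use the notation \eqref{back} and \eqref{vs}.

\begin{Lem}\label{variation}
Assume \textup{(i)} and \textup{(ii)} of Theorem~\ref{main}. There are constants
$C$, $k_0$ and $\eta\in(0,1/2]$ such that, for all $n\geq k_0$,
\[
 \sum_{k=k_0+1}^n(v_k+s_k)\leq C\theta
\]
in the scalar case with $\theta\leq\eta$, and in the measure case provided that
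$\pi$ charges $0,e_1,\dots,e_d$. In the former case, $c_k\geq1/2$ and
$z_k(i)\geq1/2$ for $k_0\leq k\leq n$ and all $i$.
\end{Lem}

\proofstart
Choose points $x_0,x_1,\dots,x_d$ of positive $\pi$-measure with $x_i(i)\geq1$
for $1\leq i\leq d$. They exist since $\lambda\in(0,\infty)^d$. In the measure case
take $x_0=0$ and $x_i=e_i$. Choose $k_1$ such that, for $k>k_1$, \eqref{alt} holds,
$\lambda/2\leq\lambda_k\leq2\lambda$, and $\pi_k\{x_i\}\geq\pi\{x_i\}/2$ for
$0\leq i\leq d$. By \eqref{balance}, $|B_k|$ and $|m_k|$ are bounded for $k>k_1$.
The constants $C$ below may change from line to line, but they depend only on
$\pi$, the points $x_i$, and the numbers $r,a$ of Lemma~\ref{overlap}.

Put $\theta_k:=\sum_i\|1-z_k(i)\|$. From $\|1-z_k^x\|\leq|x|\theta_k$ we get the
crude bounds
\begin{equation}\label{crude}
 \theta_{k-1}\leq C\theta_k,\qquad v_k\leq C\theta_k\qquad(k_1<k\leq n).
\end{equation}
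Fix $l$ with $k_1\leq l\leq n$. In the scalar case assume, until Step 3, that
\begin{equation}\label{half}
 c_k\geq1/2,\qquad z_k(i)\geq1/2\qquad(l\leq k\leq n,\ 1\leq i\leq d).
\end{equation}

\emph{Step 1: an estimate for $\sum s_k$.}
For a law $\sigma$, consider the Gini mean difference
\[
 \Gamma_\sigma(f):=\sum_{x,y}\sigma\{x\}\sigma\{y\}\,\|f(x)-f(y)\| .
\]
Let $l<k\leq n$, and let $Y_x$ and $Y'_y$ be independent with laws $P_k(x,\cdot)$
and $P_k(y,\cdot)$. Since $\pi_kP_k=\pi_k$,
\[
 \Gamma_{\pi_k}(f_k)=\sum_{x,y}\pi_k\{x\}\pi_k\{y\}\,\EE\|f_k(Y_x)-f_k(Y'_y)\| .
\]
We have $\EE f_k(Y_x)=f_{k-1}(x)$. Apply Jensen's inequality in both variables
when $x\neq y$, and in $Y'_y$ alone when $x=y$. With
$D_k(x):=\EE\|f_k(Y_x)-f_{k-1}(x)\|$, this gives
\begin{equation}\label{dissip}
 \Gamma_{\pi_k}(f_k)-\Gamma_{\pi_k}(f_{k-1})\geq\sum_x\pi_k\{x\}^2D_k(x).
\end{equation}
The element $f_k(Y_x)$ is $c_k$ times a product of independent factors, one for
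the immigration and one for each member of $x$. Conditioning on a single factor
and using Jensen's inequality again, we obtain
\begin{align*}
 D_k(x_0)&\geq\EE\big\|z_{k-1}^{x_0}\big(c_kz_k^{\vare_k}-c_{k-1}\big)\big\|,\\
 D_k(x_i)&\geq\EE\big\|z_{k-1}^{x_i-e_i}c_{k-1}
          \big(z_k^{\xi_{k,1,i}}-z_{k-1}(i)\big)\big\|,\qquad1\leq i\leq d .
\end{align*}
The leading powers of $z_{k-1}$ equal $1$ in the measure case. In the scalar case
they are bounded below by \eqref{half}. So \eqref{dissip} gives
\begin{equation}\label{sk}
 s_k\leq C\big(\Gamma_{\pi_k}(f_k)-\Gamma_{\pi_k}(f_{k-1})\big).
\end{equation}
By \eqref{lip}, the norms $\|f_k(x)-f_k(y)\|$ and $\|f_{k-1}(x)-f_{k-1}(y)\|$
differ by at most $2(1+|x|)(1+|y|)v_k$. Replacing $\pi_k$ by $\pi$ therefore
changes the difference in \eqref{sk} by at most
$2(\|\pi_k\|_*+\|\pi\|_*)\delta_kv_k$. After this replacement the sum over $k$
telescopes. As $\Gamma_\pi(f_n)\leq2|\lambda|\theta$ and $\Gamma_\pi(f_l)\geq0$,
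\begin{equation}\label{step1}
 \sum_{k=l+1}^ns_k\leq C\theta+C\sum_{k=l+1}^n\delta_kv_k .
\end{equation}

\emph{Step 2: an estimate for $\sum v_k$.}
Fix $i\in\{1,\dots,d\}$, let $l<k\leq n-r$, and let $p\in\{k-1,k\}$. For
$p<j\leq k+r$, both $z_j^{Z^i_{p,j}}$ and $z_{j-1}^{Z^i_{p,j-1}}$ are products
with one factor for each member of $Z^i_{p,j-1}$. Moreover, $c_{k-1}$ is $c_{j-1}$
times an element of norm at most one. Changing one factor at a time, we find
\[
 \EE\Big\|c_{k-1}\Big(z_j^{Z^i_{p,j}}-z_{j-1}^{Z^i_{p,j-1}}\Big)\Big\|
 \leq s_j\,\EE|Z^i_{p,j-1}|\leq Cs_j .
\]
The last bound involves a product of at most $r$ mean matrices. With
$\bar s_k:=s_k+\dots+s_{k+r}$, summation over $j$ yields
\begin{equation}\label{line}
 \EE\Big\|c_{k-1}\Big(z_{k+r}^{Z^i_{p,k+r}}-z_p(i)\Big)\Big\|\leq C\bar s_k,
 \qquad p\in\{k-1,k\}.
\end{equation}
Put $u_k:=\|c_k(1-z_k(i))\|$. Under the first alternative in \eqref{alt},
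\eqref{line} with $p=k-1$ gives $au_{k-1}\leq C\bar s_k$. Under the second, we use
\[
 v_{k,i}\leq\|c_{k-1}(z_{k+r}^x-z_{k-1}(i))\|+\|c_{k-1}(z_{k+r}^x-z_k(i))\|,
\]
multiply by the minimum in \eqref{alt} and sum over $x$. Then \eqref{line} gives
$av_{k,i}\leq C\bar s_k$. In both cases $\min\{v_{k,i},u_{k-1}\}\leq C\bar s_k$. On
the other hand,
\[
 u_k\geq\|c_{k-1}(1-z_k(i))\|\geq|v_{k,i}-u_{k-1}|
 =v_{k,i}+u_{k-1}-2\min\{v_{k,i},u_{k-1}\}.
\]
Hence $v_{k,i}\leq u_k-u_{k-1}+C\bar s_k$. Sum this over $l<k\leq n-r$. The
boundary term $u_{n-r}$, if present, and the at most $r$ terms $v_{k,i}$ with
$k>\max\{l,n-r\}$ are bounded by $C\theta$, in view of \eqref{crude}. Thus
\[
 \sum_{k=l+1}^nv_{k,i}\leq C\theta+C\sum_{k=l+1}^ns_k,\qquad1\leq i\leq d .
\]

It remains to treat $v_{k,0}$. In the measure case,
$\PP(\vare_k=0)\geq\pi_k\{0\}\geq\pi\{0\}/2$ and
$\PP(\vare_k=0)v_{k,0}\leq s_{k,0}$, so $v_{k,0}\leq Cs_k$. In the scalar case,
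$f_k$ and $f_{k-1}$ have the same $\pi_k$-integral, which means that
\[
 (c_k-c_{k-1})F_k(z_k)=c_{k-1}\big(F_k(z_{k-1})-F_k(z_k)\big).
\]
The right side is at most $|\lambda_k|\sum_{i=1}^dv_{k,i}$ in absolute value. By
\eqref{half} and Jensen's inequality, $F_k(z_k)\geq2^{-|\lambda_k|}$. So
$v_{k,0}\leq C\sum_{i=1}^dv_{k,i}$. In both cases we arrive at
\begin{equation}\label{step2}
 \sum_{k=l+1}^nv_k\leq C\theta+C\sum_{k=l+1}^ns_k .
\end{equation}

\emph{Step 3: conclusion.}
By \eqref{step1} and \eqref{step2}, there is a constant $C_1$ such that
\[
 \sum_{k=l+1}^nv_k\leq C_1\theta+C_1\sum_{k=l+1}^n\delta_kv_k .
\]
Choose $k_0\geq k_1$ with $C_1\delta_k\leq1/2$ for $k>k_0$. For $l\geq k_0$ the
last sum is absorbed into the left side. Using \eqref{step1} once more, we get
\begin{equation}\label{closed}
 \sum_{k=l+1}^n(v_k+s_k)\leq C\theta .
\end{equation}
This settles the measure case.

In the scalar case we remove assumption \eqref{half} by downward induction on
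$l$. It holds for $l=n$ if $\theta\leq1/2$. Suppose it holds for some $l>k_0$.
Then \eqref{closed} gives
\[
 1-c_l\leq\sum_{k=l+1}^nv_k\leq C\theta,\qquad
 \theta_l\leq\theta+2\sum_{k=l+1}^nv_k\leq C\theta .
\]
By \eqref{crude}, both $1-c_{l-1}$ and $\theta_{l-1}$ are at most $C_2\theta$, where
$C_2\geq1$ does not depend on $l$, $n$ or $z$. With $\eta:=1/(2C_2)$ and
$\theta\leq\eta$, this is \eqref{half} for $l-1$. Hence \eqref{half} and
\eqref{closed} hold for $l=k_0$.
\proofend

\end{document}
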